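# The Optimal Stationarity Rate for Private and Fair Learning From Many Silos

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair training needs sensitive attributes (e.g., race or gender), and these are often spread over silos that do not trust the server. For $N$ silos of $\tilde n$ records, Gupta, Poornash, Lowy and Razaviyayn gave an *inter-silo record-level differentially private* (ISRL-DP) algorithm whose expected squared gradient norm on a $\chi^2$-regularized fair objective is $\tilde O(\sqrt d/(\varepsilon\tilde n\sqrt N))$. We determine how far this can be improved when silos are numerous ($N\ge\tilde n^2/\varepsilon^2$ suffices) and $d,\tilde n$ are at least polylogarithmic. The optimal rate is
$$\tilde\Theta\left(\frac{\min\{d,\ \tilde n^{2/3}\}}{\varepsilon^2N\tilde n^{5/3}}\right).$$
Our main result is the lower bound. It holds for fully interactive, computationally unbounded protocols, with cross-entropy loss and identically distributed silos. For $d\le\tilde n^{2/3}$, it shows that finding a stationary point costs a factor of about $\tilde n^{1/3}$ more than estimating one gradient.

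## 1 Introduction

Suppose many clinics want to train one model that treats demographic groups equally. They can share ordinary features, but each must protect its patients' demographic attributes from the server and from the other clinics. Gupta et al. [1] formalized this task. Their algorithm, SteFFLe, seeks a stationary point of the FERMI objective [2] under ISRL-DP *for the sensitive attributes only*.

This setting is an obstacle to lower bounds. The model, features and labels are public, so a hard instance cannot hide anything in them. With a binary attribute, each silo has just $\tilde n$ secret bits.

**Prior work.** Let $\mathcal E=d/(\varepsilon^2N\tilde n^2)$. Up to logarithms, this is the mean squared error of one gradient privatized with Gaussian noise. SteFFLe, which extends the centralized method of [3], attains squared gradient norm $\tilde O(\mathcal E^{1/2})$. For nonconvex empirical risk minimization with entirely private records, Lowy et al. [4] attain $\tilde O(\mathcal E^{2/3})$ and give a lower bound of order $\mathcal E$. We know of no stronger lower bound for either problem. The gap also appears with a trusted server [5], where warm starts narrow it [6].

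Ghazi et al. [7] use public features to obtain dimension-free convex rates with a trusted server. Xue and Yu [8] study excess risk in private and fair federated classification. In the local model, there are fully interactive lower bounds for estimation [9] and sequentially interactive ones for pointer chasing [10].

**Contributions.** We study the following question:

> When only the sensitive attributes are private, how small can a federated algorithm make the gradient of the fair objective?

1. **A lower bound beyond gradient estimation.** With many silos and $\ln(N\tilde n)\lesssim d\le\tilde n^{2/3}$, every protocol has error $\tilde\Omega(\tilde n^{1/3}\mathcal E)$.
2. **A matching algorithm.** Error $\tilde O(\tilde n^{1/3}\mathcal E)$ is attainable for every $N$. This improves on $\mathcal E^{1/2}$ and $\mathcal E^{2/3}$ whenever $d\ll\varepsilon^2N\tilde n$. The optimal error stops growing at $d=\tilde n^{2/3}$.
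3. **The price of decentralization.** Distributing the sensitive attributes can multiply the optimal error by $\tilde\Omega(N\tilde n^{1/3})$. The extra noise from $N$ silos accounts only for a factor of $N$.

## 2 Problem Setting and Preliminaries

There are $n=N\tilde n$ records $(x_i,y_i,s_i)$, with $y_i\in[l]$ and $s_i\in[k]$. The model predicts label $u$ with probability $\mathcal F_u(x,\theta)$, where $\theta\in\mathbb R^d$. Let $\pi_r$ be the frequency of attribute $r$, and set
$$p_u(\theta)=\frac1n\sum_i\mathcal F_u(x_i,\theta),\qquad P_{ur}(\theta)=\frac1n\sum_i\mathcal F_u(x_i,\theta)\mathbb 1\{s_i=r\}.$$
The demographic parity objective of [1] is
$$\mathrm{FERMI}(\theta)=\widehat{\mathcal L}(\theta)+\lambda\Big(\sum_{u,r}\frac{P_{ur}(\theta)^2}{p_u(\theta)\pi_r}-1\Big),\qquad \widehat{\mathcal L}(\theta)=\frac1n\sum_i\ell(\theta,x_i,y_i).$$

**Assumption 2.1.** Each $\ell(\cdot,x_i,y_i)$ and $\mathcal F_u(x_i,\cdot)$ is 1-Lipschitz with 1-Lipschitz gradient. Also $\ell\ge0$, $\widehat{\mathcal L}(0)\le3$, $\pi_r\ge\rho$, and $p_u(\theta)\ge\rho$ for all $\theta$.

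The last condition is uniform strong concavity of the min-max formulation in [1]. We treat $k,l,\lambda>0$ and $\rho\in(0,1/2]$ as constants. Everything except the $s_i$ is public. As in [1], this includes $\pi$. An algorithm must be private on all inputs, and accurate on inputs whose frequencies are $\pi$.

A *protocol* is a finite sequence of messages. The transcript so far determines the next speaker. A silo's message depends on the transcript, its own data and its own randomness. The server's messages and the output $\hat\theta$ are part of the transcript.

**Definition 2.2 (ISRL-DP).** A protocol is $(\varepsilon,\delta)$-ISRL-DP if, whenever two inputs differ in one sensitive attribute of one silo, their transcript laws satisfy $\mathbb P(O)\le e^\varepsilon\mathbb P'(O)+\delta$ for all events $O$.

We use the whole transcript because a colluding server and the other silos can see it. Throughout, $\varepsilon\le1$ and $0<\delta\le1/2$.

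## 3 The Optimal Rate for Private and Fair Federated ERM

### 3.1 Lower Bound

**Theorem 3.1.** Let $k=l=2$. There are constants $C,c>0$ such that the following holds. Suppose $\tilde n$ is even and
$$\tilde n\ge C\ln^2n,\qquad d\ge C\ln n,\qquad \varepsilon^2N\ge\min\{d\tilde n^{4/3},\tilde n^2\},\qquad\delta\le c\varepsilon/n.$$
Then every $(\varepsilon,\delta)$-ISRL-DP protocol has, on some instance satisfying Assumption 2.1,
$$\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2\ge\frac{c}{\ln\tilde n}\cdot\frac{\min\{d,\tilde n^{2/3}\}}{\varepsilon^2N\tilde n^{5/3}}.$$

This follows from a more general statement, which also applies to fewer silos.

**Theorem 3.2.** Let $k=l=2$. There are constants $C_\star,c>0$ such that the following holds. Let $\tilde n$ be even and $\delta\le c\varepsilon/n$. Suppose integers $T\ge C_\star$ and $p$ satisfy
$$C_\star\ln n\le p\le T^2,\qquad d\ge3p+2,\qquad \tilde n\ge C_\star T^3\ln T,\qquad\varepsilon^2N\ge C_\star pT^4\ln T.$$
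Then there are public data and a model satisfying Assumption 2.1 with cross-entropy loss, and a distribution over sensitive attributes, such that every $(\varepsilon,\delta)$-ISRL-DP protocol satisfies
$$\|\nabla\mathrm{FERMI}(\hat\theta)\|^2\ge\frac{c\,Tp}{\varepsilon^2N\tilde n^2}\quad\text{with probability at least }0.9.$$

For Theorem 3.1, take $T=\lfloor c'(\tilde n/\ln\tilde n)^{1/3}\rfloor$ with $c'$ small, and $p=\min\{\lfloor(d-2)/3\rfloor,T^2\}$.

Theorem 3.2 is proved in Appendices A–C. Informally, the objective contains a hidden path with $T$ steps and slope $\alpha$. Each step requires learning $p$ new bits, which is too expensive when $\alpha^2\ll Tp/(\varepsilon^2N\tilde n^2)$. The path descends by $T\alpha$ in total, so we mark each of its nodes by a well of that depth. All $T$ wells must be encoded in the same $\tilde n$ coordinates. Their interference has size $T\alpha\sqrt{T/\tilde n}$, which stays below the slope when $T\lesssim\tilde n^{1/3}$.

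Hidden chains are standard in oracle lower bounds [11], and periodicity was used to control stationary points in [12]. Our encoding resembles a superposition code [13], and its analysis uses soft covering [14]. The main difficulty is that the protocol knows the entire code and may revisit silos arbitrarily often.

### 3.2 Matching Upper Bound

**Theorem 3.3.** Under Assumption 2.1, for all $N,\tilde n,d$ there is an $(\varepsilon,\delta)$-ISRL-DP protocol with
$$\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=O\left(\frac{\ln(1/\delta)\,\min\{d\ln n,\ \tilde n^{2/3}\ln^3n\}}{\varepsilon^2N\tilde n^{5/3}}\right).$$

See Appendix D for the proof. The first bound follows the warm-start framework of [6], with a warm start computed from noisy attributes, followed by private SPIDER [4, 5, 15]. The second bound locates the transition at $d=\tilde n^{2/3}$. It is similar in spirit to [7] and to recent results on adaptive data analysis [16].

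## 4 The Effect of Centralizing the Sensitive Data

Gupta et al. also consider a mode in which one trusted party holds all sensitive attributes. Their centralized and decentralized guarantees differ by a factor of $\sqrt N$. The optimal errors can be much further apart.

**Corollary 4.1.** Under the hypotheses of Theorem 3.1 with $d=\Theta(\ln n)$, the minimax error under ISRL-DP is $\tilde\Omega(N\tilde n^{1/3})$ times the minimax error with centralized sensitive data.

*Proof.* Appendix D constructs a public net of size $e^{O(d\ln n)}$ containing a point with gradient norm $O(1/n)$. The gradient norm has sensitivity $O(1/n)$. The exponential mechanism [17] over this net therefore has expected squared gradient norm $O(d^2\ln^2n/(\varepsilon n)^2)$. Compare this with Theorem 3.1. ∎

## 5 Conclusion and Discussion

With many silos, the optimal error of private fair learning scales as $\tilde n^{-5/3}$ until the dimension reaches $\tilde n^{2/3}$. Heterogeneity is not needed: in the hard instance, all silos have the same features and are i.i.d. given the hidden path.

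The rate with few silos remains open, as does the rate in sublogarithmic dimension. Our warm start takes time exponential in $d$, and we do not know whether an efficient algorithm can match it. Finally, the hard model is a worst-case construction, so specific models such as logistic regression may admit better rates.

## References

1. D. Gupta, A. S. Poornash, A. Lowy, M. Razaviyayn. A stochastic optimization framework for private and fair learning from decentralized data. arXiv:2411.07889.
2. A. Lowy et al. A stochastic optimization framework for fair risk minimization. TMLR, 2022.
3. A. Lowy, D. Gupta, M. Razaviyayn. Stochastic differentially private and fair learning. ICLR, 2023.
4. A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. AISTATS, 2023.
5. R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
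6. A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML, 2024.
7. B. Ghazi et al. On convex optimization with semi-sensitive features. COLT, 2024.
8. G. Xue, Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392.
9. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
10. M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.
11. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
12. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.
13. A. Joseph, A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans. Inf. Theory, 2012.
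14. T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
15. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER. NeurIPS, 2018.
16. E. Gribelyuk et al. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
17. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
19. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn., 1995.
20. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
21. J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.
22. Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT, 2015.

## A Hard Instance: Stationary Points

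In Appendices A–C, constants in $O(\cdot)$ are absolute. The constant $C_\star$ is chosen last, so $T$ and $p/\ln n$ are as large as needed. Set
$$K=10^5,\qquad\Delta=100KT,\qquad L=\lceil e^{p/20}\rceil.$$

Take disjoint *levels* $V_1,\dots,V_{T+1}$ of $L$ nodes each. Each node $v$ has a unit vector $e_v\in\mathbb R^p$, and vectors on the same level are at distance at least 1. A *path* is a sequence $v_t\in V_t$, where $v_1$ is fixed and public.

A *table* assigns $a_v\in\mathbb R$ and $b_v\in\mathbb R^p$ to each node of the first $T$ levels. It *describes* the path if all $\|b_v\|\le2$ and
$$|a_{v_t}-\Delta|\le1,\qquad\|b_{v_t}-e_{v_{t+1}}\|\le\tfrac1{16},\qquad|a_v|\le\Delta/10\ \text{ for $v$ off the path}.$$

Let $\chi(z)=\sin^2(\pi z/2)$ on $[0,1]$, extended by 0 on the left and 1 on the right. Then $\chi'=\pi\sqrt{\chi(1-\chi)}\le\pi/2$. The variables are $r,z\in\mathbb R$ and three registers $w_t\in\mathbb R^p$, indexed modulo 3. Other coordinates of $\theta$ are unused. Define
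$$\psi_v(w)=1-\chi(8\|w-e_v\|-1),\qquad\bar\psi_v(w)=1-\chi(4\|w-e_v\|-1),$$
$$W_t=\Delta-\sum_{v\in V_t}a_v\psi_v,\qquad B_t=\sum_{v\in V_t}b_v\bar\psi_v\qquad(1\le t\le T),$$
with $W_0=0$ and $B_0=e_{v_1}$. At any point, at most one node per level has a nonzero bump. Next, let
$$E_t=W_t(w_t)+\big(1-\chi(\|w_{t+1}\|-3)\big)\Big(\tfrac12\|w_{t+1}\|^2-\langle B_t(w_t),w_{t+1}\rangle\Big),$$
$$E=E_0+\sum_{t=0}^{T-1}\chi(z-t)(E_{t+1}-E_t).$$
Thus $E_t$ holds $w_t$ near the current node and pulls $w_{t+1}$ toward the next one, while $z$ selects the level. Finally, set
$$G=E-\frac\Delta{10}-K\int_0^z\big(\chi(y+3)-\chi(y-T)\big)dy,\qquad U=2\Delta\chi(z+1)-\frac{3\Delta}{100},$$
$$H=\int_0^z(2\chi(y+2)-1)\,dy+K\sum_{i=0}^2\int_0^{\|w_i\|}\chi(y-2)\,dy.$$
For $r\in[0,3]$, define
$$f=H+\frac{\Delta r}{100}+\chi(r)G+\chi(r-1)(U-G)-\chi(r-2)\Big(U+\frac{3\Delta}{100}\Big).$$
Values and gradients agree at $r=0$ and $r=3$, so we extend $f$ periodically in $r$.

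The function $f$ is affine in the table. Write $f_0$ for the function given by the zero table. The formulas give two regularity properties.

- **(R1)** We have $f_0\ge-O(\Delta)$ and $f_0(0)=0$. Both $f_0$ and $\nabla f_0$ are $O(\Delta)$-Lipschitz.
- **(R2)** If all table entries have norm at most $b$, then the value, Lipschitz constant and smoothness constant of $f-f_0$ are $O(b)$. This holds because at most two levels are active at any point.

**Lemma A.1.** If the table describes the path and $\|\nabla f(\theta)\|\le10^{-7}$, then $\|w_{T+1}-e_{v_{T+1}}\|\le1/8$. In particular, $\theta$ determines $v_{T+1}$.

*Proof.* We have $-1\le W_t\le1.1\Delta$ and $|E_t-W_t|\le16$. For $t\ge1$, we also have $W_t\ge0.9\Delta$ outside the ball of radius $1/4$ about $e_{v_t}$, and $B_t=b_{v_t}$ inside it. Hence, for $0\le t\le T$,
$$E_t\le0.12\Delta\quad\Longrightarrow\quad\|B_t(w_t)-e_{v_{t+1}}\|\le1/16.\tag{1}$$

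*Step 1: locating $r$.* If $z\ge0$, then $G\le\Delta+16\le U$. If $z\le0$, then $G\le16+3K-\Delta/10\le U$. So $\partial_rf\ge\Delta/100$ for $r\in[1,2]$. For $r\in[2,3]$, either $z\le-1$ and $\partial_rf=\Delta/100$, or $z>-1$ and $\partial_zf\ge1$.

Therefore $r\in(0,1)$ modulo 3, and $f=H+\Delta r/100+qG$ with $q=\chi(r)$. Smallness of $\partial_rf$ gives $\chi'(r)G\le-\Delta/200$. Since $G\ge-\Delta/5$, we get $\chi'(r)\ge1/40$ and $G<0$. Thus
$$q\ge1/16000,\qquad E\le0.12\Delta.\tag{2}$$

*Step 2: bounding the registers.* If $\|w_i\|\ge3$, then $\|\nabla_{w_i}H\|=K$ while $\|\nabla_{w_i}E\|\le32$. So all $\|w_i\|<3$. Also, $\langle\nabla_{w_i}H,w_i-e\rangle\ge0$ for every unit vector $e$.

*Step 3: excluding $z\le T$.* If $z\le0$, then $\partial_zf\le-1$, using $qK\ge2$ on $[-2,0]$. Suppose $z\in[t,t+1]$ with $0\le t<T$, and put $\omega=\chi(z-t)$. Then
$$\partial_zf=1+q\big(\chi'(z-t)(E_{t+1}-E_t)-K\big),$$
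so (2) gives
$$K/2\le\chi'(z-t)(E_{t+1}-E_t)\le2K.\tag{3}$$
In particular $E_t\le E$, so (1) applies. Also $W_{t+1}(w_{t+1})\ge K/\pi-33\ge2$, which forces $\|w_{t+1}-e_{v_{t+1}}\|>1/8$.

Let $\partial$ be the derivative in register $w_{t+1}$ along the unit vector pointing away from $e_{v_{t+1}}$. By (1), $\partial E_t\ge1/16$. Therefore
$$\partial f\ge q\big((1-\omega)/16+\omega\,\partial E_{t+1}\big).$$
Write $\psi=\psi_{v_{t+1}}(w_{t+1})$ and $a=a_{v_{t+1}}$. There are two cases.

- If $\psi\ge1/2$, then $B_{t+1}$ is locally constant and $a(1-\psi)\ge W_{t+1}-1\ge1$. So $\partial E_{t+1}=8\pi a\sqrt{\psi(1-\psi)}\ge1$, and $\partial f\ge q/16$.
- If $\psi<1/2$, then $W_{t+1}\ge0.49\Delta$, so $E_{t+1}-E_t\ge\Delta/3$. Now (2) gives $\omega\le1/2$, hence $\chi'(z-t)\ge2\sqrt\omega$. By (3), $\omega\le9K^2/\Delta^2$. Since $|\partial E_{t+1}|\le14\Delta$ and $T\ge100K$, we get $\omega|\partial E_{t+1}|\le1/64$. So $\partial f\ge q/64$.

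Both cases contradict $\|\nabla f\|\le10^{-7}$.

*Step 4: the last level.* Now $z>T$, so $E=E_T$ and (1) applies with $t=T$. If $\|w_{T+1}-e_{v_{T+1}}\|>1/8$, the same directional derivative is at least $q/16$, a contradiction. ∎

## B Hard Instance: Hiding the Path

### B.1 The Code

Let $M$ be the least multiple of $p$ with $M\ge C_1T\Delta^2\ln T$, and let
$$\gamma^2=\frac{c_0Tp}{\varepsilon^2N}.$$
Here $C_1$ is a large absolute constant and $c_0\le1/64$ is a small one. The hypotheses of Theorem 3.2 give
$$M\le T^4,\qquad16M\le\tilde n,\qquad\varepsilon^2N\ge TpM,\qquad\gamma\sqrt M\le1/8.$$

Fix a map $\iota:[M]\to[p]$ with fibers of equal size. A *code* assigns to each node a sign vector $\xi_v=(u_v,g_v,g'_v)\in\{\pm1\}^{p+M+M}$. Put $e_v=u_v/\sqrt p$. Let $D_v$ be the $M\times p$ matrix with entry $g'_{v,i}$ in position $(i,\iota(i))$ and zeros elsewhere, so $D_v^\top D_v=(M/p)I$. Encode a path as
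$$\nu=\sum_{t=1}^T\nu_t,\qquad\nu_t=\Delta g_{v_t}+\sqrt p\,D_{v_t}u_{v_{t+1}}.$$

Write $\bar a_v=\langle g_v,\nu\rangle/M$ and $\bar b_v=D_v^\top\nu/M$. Call the path *good* if:

- **(G1)** $|\bar a_{v_t}-\Delta|\le1/2$ and $\|\bar b_{v_t}-e_{v_{t+1}}\|\le1/32$ for $t\le T$. Off the path, $|\bar a_v|\le\Delta/20$ and $\|\bar b_v\|\le1/32$.
- **(G2)** $\|\sum_{t\le T}D_{v_t}D_{v_t}^\top\|\le O(M/p)$.
- **(G3)** Every sum of consecutive $\nu_t$ has sup norm at most $\sqrt M$.

We use three standard facts.

- **(F1)** A Rademacher sum $X$ whose squared coefficients total at most $b$ satisfies $\mathbb P(|X|>x)\le2e^{-x^2/(2b)}$ and $\mathbb Ee^{X^2/(4b)}\le\sqrt2$.
- **(F2)** A random $a\times b$ sign matrix has norm $O(\sqrt a+\sqrt b+x)$ with probability at least $1-2e^{-x^2}$ [18, Theorem 4.4.5].
- **(F3)** Sets defined by one polynomial inequality of degree $N$ in $m$ real parameters have VC dimension $V=O(m\ln(eN))$ [19]. Over such a class, the expected largest error of empirical frequencies from $L$ i.i.d. samples is $O(\sqrt{V/L})$ [18, Theorem 8.3.23].

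**Lemma B.1.** There is a code with the following properties.

1. The $e_v$ on each level are at distance at least 1.
2. All but a $T^{-2}$ fraction of paths are good.
3. For every level $t$ and every product $Z$ of $N$ affine functions that is nonnegative on sign vectors,
$$\mathbb E_\xi Z(\xi)-\frac1L\sum_{v\in V_t}Z(\xi_v)\le2L^{-1/6}\sqrt{\mathbb E_\xi Z(\xi)^2},$$
where $\xi$ is a uniform sign vector.

*Proof.* Choose all signs independently. By (F1), property 1 fails with probability at most $2(T+1)L^2e^{-p/8}\le0.1$.

For property 2, fix a path and let $\varsigma^2=2T\Delta^2/M\le2/(C_1\ln T)$. Condition on $g_v$ and all the $u$'s. After subtracting $\Delta$ if $v$ is on the path, $\bar a_v$ is a Rademacher sum with $b\le\varsigma^2$. Its magnitude exceeds $1/2$ with probability at most $2T^{-C_1/16}$, and exceeds $\Delta/20$ with probability at most $2e^{-p}$.

Next condition instead on $g'_v$ and the $u$'s. After subtracting $e_{v_{t+1}}$ if $v=v_t$, the coordinates of $\bar b_v$ are independent Rademacher sums with $b\le\varsigma^2/p$. By (F1) and Markov's inequality, their norm exceeds $3\varsigma$ with probability at most $2^{p/2}e^{-9p/4}\le e^{-p}$. Note that $3\varsigma\le1/32$.

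The matrix in (G2) has $p$ diagonal blocks, each of the form $SS^\top$ for a random $(M/p)\times T$ sign matrix $S$. Since $T\le M/p$, (F2) shows that (G2) fails with probability at most $2pe^{-T}$. By (F1), (G3) fails with probability at most $2T^2Me^{-1/(2\varsigma^2)}$. A union bound over these events and the $TL$ nodes shows that the path is bad with probability at most $T^{-3}$. By Markov's inequality, property 2 fails with probability at most $1/T$.

For property 3, the sets $\{Z>y\}$ have at most $n$ parameters, and $L$ exceeds a large power of $n$. By (F3), with probability at least $0.9$, their empirical frequencies on every level are accurate to within $L^{-1/3}$. The left side of property 3 is then at most
$$\int_0^\infty\min\{L^{-1/3},\ \mathbb EZ^2/y^2\}\,dy=2L^{-1/6}\sqrt{\mathbb EZ^2}.\qquad∎$$

Fix such a code. Draw $v_2,\dots,v_{T+1}$ independently and uniformly. Given the path, give the silos independent symbols $X_j=(i_j,\sigma_j)\in[M]\times\{\pm1\}$ with
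$$\mathbb P\big(X_j=(i,\sigma)\big)=\frac{1+\sigma\gamma\nu(i)}{2M}.\tag{4}$$
In (4), we clip each coordinate $\gamma\nu(i)$ to $[-1/2,1/2]$. Good paths need no clipping.

**Proposition B.2.** Suppose a protocol's transcript is $(4\varepsilon,81\delta)$-DP in each symbol $X_j$. Then it identifies $v_{T+1}$ with probability at most $0.05$.

### B.2 An Information Bound

We write sums over transcripts; for continuous messages, use densities. Given the symbols, the probability of a partial transcript $\tau$ is a server factor times $\prod_jq_j(\tau\mid X_j)$, where $q_j$ collects the conditional probabilities of silo $j$'s messages. Define $h_j(\tau)\in\mathbb R^M$ by
$$h_{j,i}(\tau)=\frac{q_j(\tau\mid(i,+))-q_j(\tau\mid(i,-))}{\sum_xq_j(\tau\mid x)}.$$
Then $\|h_j\|_1\le1$. When no clipping occurs, the transcript law under (4) is
$$P_\nu(\tau)=P_0(\tau)\prod_{j=1}^N\big(1+\gamma\langle h_j(\tau),\nu\rangle\big).\tag{5}$$
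The next lemma bounds Sibson's mutual information of order two.

**Lemma B.3.** Let $\Omega$ be a set of partial transcripts, none a prefix of another. Let $\nu[\xi]=\nu^0+A\xi$ satisfy $\gamma\|\nu[\xi]\|_\infty\le1/2$ whenever $\|\xi\|_\infty\le2$. If $\gamma^2\sum_j\|A^\top h_j(\tau)\|^2\le B$ on $\Omega$, then for uniform signs $\xi$,
$$\sum_{\tau\in\Omega}\sqrt{\mathbb E_\xi P_{\nu[\xi]}(\tau)^2}\le e^{2B}.$$

*Proof.* Fix $\tau$ and put $Z(\xi)=P_{\nu[\xi]}(\tau)$. Let $\zeta$ be an independent uniform sign vector, and let $\xi^\pm_i=(1\pm\zeta_i)\xi_i$. The second derivative of $\ln(1+x)$ is at least $-4$ on $[-1/2,1/2]$. So (5) and Taylor's theorem give
$$\mathbb E_\zeta\ln Z(\xi^\pm)\ge\ln Z(\xi)-2B.$$
For fixed $\zeta$, the vectors $\xi^+$ and $\xi^-$ use disjoint coordinates and are independent. Hölder's inequality, the symmetry $\zeta\mapsto-\zeta$, and Jensen's inequality now give
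$$\begin{aligned}\mathbb E_\xi Z^2&\le e^{4B}\,\mathbb E_\xi\exp\mathbb E_\zeta\ln\big(Z(\xi^+)Z(\xi^-)\big)\\&\le e^{4B}\exp\big(2\,\mathbb E_\zeta\ln\mathbb E_\xi Z(\xi^+)\big)\le e^{4B}\big(\mathbb E_{\zeta,\xi}Z(\xi^+)\big)^2.\end{aligned}$$
Take square roots and sum, using $\sum_{\tau\in\Omega}P_{\nu[\xi^+]}(\tau)\le1$. ∎

### B.3 Proof of Proposition B.2

*Step 1: privacy bounds $h_j$.* Fix a reference symbol $x_0$. Call $\tau$ *tame* if, on all its prefixes, every ratio $q_j(\cdot\mid x)/q_j(\cdot\mid x_0)$ lies in $[e^{-8\varepsilon},e^{8\varepsilon}]$. Tame transcripts satisfy $\|h_j\|^2=O(\varepsilon^2/M)$.

Fix $j$ and the other silos' symbols. Let $S$ be the event that some prefix has $q_j(\cdot\mid x)>e^{8\varepsilon}q_j(\cdot\mid x')$. Decomposing by the first such prefix gives
$$e^{8\varepsilon}\mathbb P_{x'}(S)\le\mathbb P_x(S)\le e^{4\varepsilon}\mathbb P_{x'}(S)+81\delta.$$
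So $S$ has probability $O(\delta/\varepsilon)$ when $X_j=x'$, and by privacy for every $X_j$. Hence, on every input, silo $j$ violates tameness with probability
$$O(M\delta/\varepsilon)\le\frac1{100N}\le\frac{\varepsilon^2}M.\tag{6}$$

*Step 2: some step of the path receives little information.* Define
$$Y_t(\tau)=\gamma^2p\sum_j\|D_{v_t}^\top h_j(\tau)\|^2,$$
and let $Y_t^*$ be its maximum over prefixes of the transcript.

Fix a good path. Let $P^{(j)}$ be the law obtained by making $X_j$ uniform and leaving the other silos unchanged. Then $P_\nu\le2P^{(j)}$. Under $P^{(j)}$, the vector $h_j$ is the posterior mean of $\sigma_j$ times the $i_j$-th basis vector, so it is a martingale. By (6), its final value has second moment $O(\varepsilon^2/M)$. Doob's $L^2$ inequality and (G2) give
$$\sum_{t\le T}\mathbb E_\nu Y_t^*=O\Big(\gamma^2p\cdot\frac Mp\cdot\frac{N\varepsilon^2}M\Big)=O(c_0Tp).$$
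Now average over paths and take $c_0$ small. There is a fixed level $m\le T-1$ with
$$\mathbb P(Y_m^*>p/2000)\le0.01.$$

Stop the protocol as soon as the transcript is not tame or $Y_m>p/2000$. This happens with probability at most $0.02$. The stopping rule depends on the path only through $v_m$. Let $\Omega$ be the set of tame stopped transcripts, including completed ones. One message changes only one $h_j$, so on $\Omega$,
$$Y_m\le\frac p{2000}+O(\gamma^2\varepsilon^2)\le\frac p{1000},\qquad2\gamma^2\Delta^2\sum_j\|h_j\|^2=O\Big(\frac{c_0pT\Delta^2}M\Big)\le\frac p{1000}.\tag{7}$$

*Step 3: removing the rest of the path.* Let $\nu^{(m)}=\nu$. For $m<t\le T$, let
$$\nu^{(t)}=\sum_{i<m}\nu_i+\Delta g_{v_m}+\sqrt p\,D_{v_m}\tilde u+\sum_{m<i\le t}(\Delta\tilde g_i+\sqrt p\,\tilde g'_i)+\sum_{i>t}\nu_i,$$
where tildes denote fresh uniform sign vectors. Let $Q_t$ be the joint law of $v_m$, $v_{T+1}$ and the stopped transcript when (4) uses $\nu^{(t)}$.

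To compare $Q_{t-1}$ with $Q_t$, condition on all nodes except $v_t$ and on the fresh vectors in $\nu^{(t-1)}$. Then $\nu^{(t-1)}=\nu^0+A\xi_{v_t}$, where $\nu^0$ is fixed and
$$A(u,g,g')=\Delta g+\sqrt p\,\big(g'_i\,u_{v_{t+1},\iota(i)}\big)_{i\le M}+\mathbb 1\{t=m+1\}\sqrt p\,D_{v_m}u.$$
Moreover, $\nu^{(t)}$ has the conditional law of $\nu^0+A\xi$ for uniform $\xi$.

By (G3) and (F1), $\|\nu^0\|_\infty\le3\sqrt M+2\Delta$ except with probability $2T^{-2}$. When this bound holds, $\|\nu^0+A\xi\|_\infty\le4\sqrt M\le1/(2\gamma)$ for all $\|\xi\|_\infty\le2$. By (7), Lemma B.3 applies with $B=p/500$.

Apply Lemma B.1(3) to each function $\xi\mapsto P_{\nu^0+A\xi}(\tau)$, which has the required form by (5). Summing over $\Omega$ and averaging over the conditioning gives
$$\sum_{\text{tame outcomes}}(Q_t-Q_{t-1})_+\le2L^{-1/6}e^{p/250}+2T^{-2}\le\frac1{100T}.$$
By (6), non-tame outcomes have $Q_T$-probability at most $0.01$. Summing over $t$ yields $\mathrm{TV}(Q_T,Q_m)\le0.02$.

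Under $Q_T$, the transcript is independent of $v_{T+1}$. Adding the probability of stopping, the original protocol succeeds with probability at most $1/L+0.02+0.02\le0.05$. ∎

## C Proof of Theorem 3.2

**The empirical table.** Let $\varphi_i$ be the function $f-f_0$ for the table in which $a_v=g_{v,i}$ and $b_v$ is the $i$-th row of $D_v$. By (R2), $\varphi_i$ has value, Lipschitz constant and smoothness constant $O(1)$. Given the symbols, set
$$f=f_0+\frac1{\gamma N}\sum_{j=1}^N\sigma_j\varphi_{i_j}.$$
For a good path, the table of this $f$ has mean $(\bar a_v,\bar b_v)$. Each entry is $1/\gamma$ times an average of $N$ independent terms of norm 1. By McDiarmid's inequality, with probability at least $1-e^{-p}$ it deviates from its mean by at most
$$\frac{3\sqrt{p/N}}\gamma=\frac{3\varepsilon}{\sqrt{c_0T}}\le\frac1{32}.$$
A union bound and (G1) show that the table describes the path with probability at least $0.95$.

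**The records.** Use attributes $\pm1$ and labels $0,1$, and write $\mathcal F$ for the probability of predicting 1. Let $\kappa>0$ be a small constant depending on $\lambda$, and let $Q=\lfloor\tilde n/16\rfloor\ge M$. Every silo has the same features. We specify the model by its value on each record.

- For each symbol $(i,\sigma)$, there is a *coding pair* with label 1 and predictions $\frac12+\kappa\sigma\varphi_i$ and $\frac12-\kappa\sigma\varphi_i$. In silo $j$, its attributes are $(+1,-1)$ if $X_j=(i,\sigma)$, and $(-1,+1)$ otherwise.
- There are $Q$ pairs with label 1 and $\mathcal F=e^{-\Psi}$, and $Q$ pairs with label 0 and $\mathcal F=1-e^{-\Psi}$. Each pair has opposite attributes. Each of these records has cross-entropy loss $\Psi(\theta)$, defined below.
- The remaining records form $Q'\ge\tilde n/4$ pairs with label 1, predictions $(\frac34,\frac14)$ and attributes $(+1,-1)$.

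Both marginals equal $(\frac12,\frac12)$ for every $\theta$. Put $c_*=Q'/(2\tilde n)\in[\frac18,\frac14]$ and $\eta=4\kappa\gamma/\tilde n$. The $\chi^2$ term then equals
$$4\Big(\frac1n\sum_is_i\mathcal F(x_i,\theta)\Big)^2=4\big(c_*+\eta(f-f_0)\big)^2.$$

Let $\Sigma(\theta)$ be the total loss of one silo's $4M$ coding records. Define the public function
$$\Psi=3+\frac{8\lambda c_*\eta\tilde nf_0-\Sigma}{4Q}.$$
We have $\gamma\Delta\le1$ and $M\le Q$. So for small $\kappa$, (R1) and (R2) give $\Psi\ge1$ and $\Psi(0)\le3$, and make all losses and predictions 1-Lipschitz and 1-smooth. Thus Assumption 2.1 holds. By construction,
$$\mathrm{FERMI}=\text{constant}+8\lambda c_*\eta f+4\lambda\eta^2(f-f_0)^2.\tag{8}$$

**Conclusion.** Changing $X_j$ changes four attributes. By group privacy, an ISRL-DP protocol satisfies the hypothesis of Proposition B.2. Together with Lemma A.1, this shows that with probability at least $0.9$, the table describes the path and $\|\nabla f(\hat\theta)\|>10^{-7}$.

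On this event, (R2) bounds the gradient of the last term of (8) by $O(\lambda\eta^2\Delta^2)=O(\lambda\eta/T)$. Hence $\|\nabla\mathrm{FERMI}(\hat\theta)\|\ge10^{-7}\lambda\eta/2$. Since $\eta^2=16\kappa^2c_0Tp/(\varepsilon^2N\tilde n^2)$, the theorem follows. ∎

## D Proof of Theorem 3.3

Constants may now depend on $k,l,\lambda,\rho$. We use zero-concentrated DP (zCDP) [20]. Gaussian noise of variance $\sigma^2$ on a query of $\ell_2$-sensitivity $b$ costs $b^2/(2\sigma^2)$, and costs add under adaptive composition. A total cost of $\mu=\varepsilon^2/(16\ln(1/\delta))$ implies $(\varepsilon,\delta)$-DP.

Let $\Gamma(\theta)=(P_{ur}(\theta),\nabla P_{ur}(\theta))_{u,r}$, and let $\Gamma_j$ be its analogue for silo $j$. Under Assumption 2.1, FERMI is nonnegative, $O(1)$-Lipschitz and $\beta$-smooth, with $1\le\beta=O(1)$. Its value and gradient are public functions of $\Gamma$ that are $O(1)$-Lipschitz on a ball of constant radius containing $\Gamma$. We project all estimates onto this ball.

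In both algorithms, the silos first release their one-hot attributes $s\in\{0,1\}^{nk}$ with Gaussian noise of variance $\sigma_0^2=2/\mu$. This costs $\mu/2$.

### D.1 Low Dimension

Let $\alpha^2=C'd\ln n/(\mu N\tilde n^{5/3})$ for a large constant $C'$. We may assume $\alpha\le1$, since otherwise any output suffices.

**Warm start.** Put $\Phi=\mathrm{FERMI}+\frac1n\sqrt{1+\|\theta\|^2}$, and enlarge $\beta$ to cover $\Phi$. This function has a minimizer in a ball of radius $O(n)$. Take a $1/n$-net of that ball, of size $e^{O(d\ln n)}$. The net point nearest the minimizer has $\|\nabla\mathrm{FERMI}\|=O(1/n)$, as used in Corollary 4.1.

The noisy attributes estimate each $P_{ur}(\theta)$ with Gaussian error of variance at most $\sigma_0^2/n$. Let $\theta_0$ minimize the resulting estimate of $\Phi$ over the net. With probability at least $1-n^{-2}$,
$$\Phi(\theta_0)-\min\Phi\le\Lambda:=O\Big(\sqrt{\frac{d\ln n}{\mu n}}\Big)=O(\tilde n^{1/3}\alpha).$$

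**Descent.** For a small constant $c$, set
$$h=\alpha/\beta,\qquad q=\lceil1/h\rceil,\qquad R=\lceil\Lambda/(h\alpha)\rceil+1,\qquad\sigma^2=\frac{c\alpha^2N}{d\ln n}.$$
Run at most $R$ rounds, starting at $t=0$. If $q\mid t$, silo $j$ sends $\Gamma_j(\theta_t)$ with noise variance $\sigma^2$. Otherwise it sends $\Gamma_j(\theta_t)-\Gamma_j(\theta_{t-1})$ with noise variance $\sigma^2/q$.

The server averages over silos, sums the messages since the last refresh, and forms an estimate $g_t$ of $\nabla\Phi(\theta_t)$. It outputs $\theta_t$ if $\|g_t\|\le3\alpha$ or the rounds are exhausted. Otherwise it sets $\theta_{t+1}=\theta_t-hg_t/\|g_t\|$.

**Privacy.** The two kinds of message have sensitivities $O(1/\tilde n)$ and $O(h/\tilde n)$. Their total cost is
$$O\Big(\frac{R/q+1+Rqh^2}{\tilde n^2\sigma^2}\Big)=O\Big(\frac{\tilde n^{1/3}}{\tilde n^2\sigma^2}\Big)=O(\mu/C')\le\mu/2.$$

**Utility.** Each estimate of $\Gamma$ has Gaussian error with variance at most $2\sigma^2/N$ per coordinate. Since $R$ is polynomial in $n$, all gradient errors are at most $\alpha$ with probability at least $1-n^{-2}$. Each step then decreases $\Phi$ by at least $2h\alpha-\beta h^2/2\ge h\alpha$. So the test $\|g_t\|\le3\alpha$ succeeds within $R$ rounds, and $\|\nabla\mathrm{FERMI}(\hat\theta)\|\le4\alpha+1/n$. The failure events contribute $O(n^{-2})$, so the expected squared norm is $O(\alpha^2)$. ∎

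### D.2 High Dimension

**Privacy.** The server only post-processes the initial release.

**Simulated measurements.** We use Gaussian splitting, as in [21]. Suppose the server holds $y\sim\mathcal N(s,H^{-1})$ and chooses $C$ with $H'=H-C^\top C\succ0$. Consider independent observations $\mathcal N(Cs,I)$ and $\mathcal N(s,H'^{-1})$. Their weighted least-squares estimator is sufficient for $s$ and has law $\mathcal N(s,H^{-1})$. The server can therefore sample the pair conditionally on this estimator being $y$, without knowing $s$.

By iterating, the server can simulate adaptively chosen measurements with fresh noise, provided their precision matrices have sum $\prec\sigma_0^{-2}I$.

**Answering queries.** Let $J=\lceil\log_2(nk)\rceil$, $R=2^J$, $b=14J\sigma_0^2$ and $\eta_a=2^a/R$. We estimate $As$ for $R$ adaptively chosen matrices with $\|A\|_F\le1$. For each $a\in[J]$, maintain a subspace $U_a$, its projector $\Pi_a$, and an estimate $\hat s_a\in U_a$ of $\Pi_as$. Initially $U_J=\mathbb R^{nk}$ and the other subspaces are zero. Whenever an orthonormal basis vector enters $U_a$, including initially, set that coordinate of $\hat s_a$ by a measurement of variance $b$.

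On query $A$, do the following.

1. Set $A_0=A$, $C_a=A_{a-1}\Pi_a$ and $A_a=A_{a-1}-C_a$. Then $A=\sum_aC_a$. Answer $\sum_aC_a\hat s_a$.
2. Obtain $y_a\sim\mathcal N(C_as,(b/\eta_a)I)$, and update $\hat s_a\leftarrow\hat s_a-\eta_aC_a^\top(C_a\hat s_a-y_a)$.
3. Let $S_a$ be the sum of $A_a^\top A_a$ over the queries so far. Add to $U_a$ the eigenvectors of $S_a$ in $U_a^\perp$ with eigenvalue at least $1/\eta_a$, as in online PCA [22].

The rows of $A_a$ are orthogonal to $U_a$, so an added eigenvector keeps its eigenvalue. Hence $\|S_a\|\le2/\eta_a$, which also holds for $a=0$ and $a=J$. Since $\operatorname{tr}S_a\le R$ and $nk\le2^J$, we have $\dim U_a\le2^a$. Summing over queries gives
$$\sum C_a^\top C_a\preceq2S_{a-1}+2S_a\preceq(12/\eta_a)I.$$
The total precision is thus at most $(13J/b)I\prec\sigma_0^{-2}I$, so the simulation is valid.

**Utility.** Let $e_a=\hat s_a-\Pi_as$. Step 2 changes $\mathbb E\|e_a\|^2$ by at most $-\eta_a\mathbb E\|C_ae_a\|^2+\eta_ab$. New basis vectors add at most $2^ab=R\eta_ab$ in total. So the average of $\mathbb E\|C_ae_a\|^2$ over queries is at most $2b$, and the answers have average mean squared error at most $2J^2b$.

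Finally, $\Gamma(\theta)=\sqrt{2kl/n}\,A(\theta)s$ for a public matrix with $\|A(\theta)\|_F\le1$. Starting at zero, run $R$ steps $\theta_{t+1}=\theta_t-g_t/\beta$ using the resulting gradient estimates, and output a uniformly random queried iterate. The descent lemma gives
$$\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2\le\frac{2\beta\,\mathrm{FERMI}(0)}R+O\Big(\frac{J^2b}n\Big)=O\Big(\frac{\ln^3n\,\ln(1/\delta)}{\varepsilon^2N\tilde n}\Big).$$
Choosing the better of the two algorithms proves Theorem 3.3. ∎
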